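# A Strongly Convergent Selection Method with Separately Optimal Oracle Complexities for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selection methods for the multiple-sets split equality problem use two operations: projection onto a most remote set, and multiplication by the coupling operator $G$ and its adjoint. For consistent problems in real Hilbert spaces, we show that there is no trade-off between them, up to constant factors. Let $R$ be the initial distance to the solution set. With $O(N)$ selections in a family of $t$ sets and $O(N_0)$ operator calls, our method reaches distance $O(R\sqrt{\min\{t,N\}}/N)$ from each of these sets and equality residual $O(\|G\|R/N_0)$. The budgets are arbitrary, and each family may have its own. Both orders are optimal for deterministic methods in infinite dimensions, the first for $t\ge2$. The method needs neither $\|G\|$ nor $R$, and it converges strongly to the solution nearest to the initial point. It requires exact solutions of finite-dimensional convex subproblems, whose cost is not counted.

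**Keywords:** multiple-sets split equality problem; selection technique; strong convergence; oracle complexity

## 1. Introduction

Many inverse problems, such as image reconstruction and radiotherapy planning, impose convex constraints in two spaces linked by linear operators. They have led to the split feasibility problem [1], its multiple-sets version [2], and the split equality problem [3].

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C_1,\dots,C_r\subseteq H_1$ and $Q_1,\dots,Q_t\subseteq H_2$ be closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. The multiple-sets split equality problem (MSSEP) is to

$$\text{find}\quad x\in\bigcap_{i=1}^rC_i,\quad y\in\bigcap_{j=1}^tQ_j\quad\text{with}\quad Ax=By.\tag{1}$$

With $H=H_1\times H_2$ and $G=[A,-B]$, it takes the form

$$\text{find}\quad w\in\bigcap_{i\in\Lambda}S_i\quad\text{with}\quad Gw=0,\tag{2}$$

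where the $S_i\subseteq H$ are closed and convex. We divide $\Lambda$ into disjoint families $\Lambda_1,\dots,\Lambda_p$ of finite sizes $t_1,\dots,t_p$. Two choices matter for (1):

- $p=1$ and $S_i=C_i\times Q_i$, after padding the shorter list with copies of the whole space;
- $p=2$, with the families $\{C_i\times H_2\}$ and $\{H_1\times Q_j\}$.

Throughout, the solution set $\Omega$ of (2) is nonempty, $u\in H$ is the initial point, and

$$R=d(u,\Omega),\qquad D_a(w)=\max_{i\in\Lambda_a}d(w,S_i).$$

A *selection* in family $a$ at $w$ returns an index $i\in\Lambda_a$ attaining this maximum, together with the projection $P_{S_i}w$. An *operator call* at $w$ returns $Gw$ and $G^*Gw$.

Following Yao, Postolache and Zhu [4], Tian, Jiang and Shi [5] took $p=1$ and applied self-adaptive gradient steps to the proximity function

$$g(w)=\tfrac12D_1(w)^2+\tfrac12\|Gw\|^2.$$

Each step uses one selection and one operator call, and $\|G\|$ is not needed. They proved weak convergence [5, Theorem 1] and, for an anchored variant, strong convergence to $P_\Omega u$ [5, Theorem 2]. They state no rate, although their inequality (10) yields one for the best iterate. Linear rates for split equality problems are known under additional regularity assumptions [6].

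Without such assumptions, two lines of work give better bounds. The first concerns bundle methods for piecewise smooth functions such as $g$, due to Zhang and Sra [7] and Lin and Zhang [8,9]. These use the two operations equally often. The second is Lan's gradient sliding [10], with a parameter-free version in [11]. Applied to $D_1+\|G\cdot\|^2/\varepsilon$, it saves operator calls but treats $D_1$ as an arbitrary Lipschitz function. Accelerated sliding [12] needs a smooth proximity function, whose gradient involves all the projections.

For $p=1$ and $t$ sets, the orders of the counts needed to reach $g(w)\le\varepsilon^2$, for small $\varepsilon$, are as follows.

| Method | Selections | Operator calls |
|---|---|---|
| [5, Algorithm 1], best iterate | $(1+\Vert G\Vert)^2R^2/\varepsilon^2$ | $(1+\Vert G\Vert)^2R^2/\varepsilon^2$ |
| Gradient sliding [10] | $R^2/\varepsilon^2+\Vert G\Vert R/\varepsilon$ | $\Vert G\Vert R/\varepsilon$ |
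| Prox-level method [8, Theorem 3.1] | $t(1+\Vert G\Vert)R/\varepsilon$ | $t(1+\Vert G\Vert)R/\varepsilon$ |
| This paper | $\min\{\sqrt t\,R/\varepsilon,\ R^2/\varepsilon^2\}$ | $\Vert G\Vert R/\varepsilon$ |

In the last row, the number of selections does not depend on the operator, and the number of operator calls does not depend on the number of sets.

More generally, let $N_0,\dots,N_p$ be any powers of two. With at most $\kappa_pN_0$ operator calls and $\kappa_pN_a$ selections in family $a$, where $\kappa_p$ depends only on $p$, we compute a point with

$$\|Gw\|\le\frac{12\|G\|R}{N_0},\qquad D_a(w)\le\frac{12R\sqrt{\min\{N_a,2t_a\}}}{N_a}\quad(1\le a\le p).\tag{3}$$

If the method is continued, its iterates converge strongly to $P_\Omega u$. Thus we obtain the conclusion of [5, Theorem 2], from the same assumptions on the problem and the same information, together with (3). For deterministic methods in infinite dimensions and $t_a\ge2$, no estimate in (3) can be improved in order, even if all the other operations are free.

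The method combines several known ideas. Projecting a fixed point onto outer approximations goes back to Haugazeau; see [13]. Cuts at averaged points come from Lan's bundle-level methods [14]. Our acceptance test is related to [8] and to contracting proximal methods [15]. A logarithmic barrier plus a quadratic term appears in Nesterov's cutting plane methods [16]. Nested loops of different frequencies are the basis of sliding [10,12,17]. What makes the separate budgets possible here is an estimate of how the barriers change when a step is accepted or undone. It allows a rarely used family to reject work done by more frequent operations, at only a constant factor in cost.

Section 2 contains two lemmas. Section 3 presents the algorithms and proves (3) and strong convergence. Section 4 gives the worst-case examples, and Section 5 discusses the scope of the results.

## 2. Preliminaries

All affine functions below are continuous. The linearization of a differentiable function $f$ at $q$ is $f(q)+\langle\nabla f(q),\cdot-q\rangle$. We put

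$$\omega(\theta)=\theta-1-\log\theta\ge0\qquad(\theta>0).$$

Since $\omega(1/2)>1/6$, the inequality $\omega(\theta)\le1/6$ implies $\theta>1/2$. Since $\omega(\theta/2)\ge0$, we also have $\theta\le2\omega(\theta)+2$.

For a nonempty closed convex set $S$, the function $f=\frac12d(\cdot,S)^2$ is convex and differentiable, and $\nabla f=I-P_S$ is nonexpansive [18].

**Lemma 1.** *If $\ell$ is affine and $\ell\le f=\frac12d(\cdot,S)^2$, then for all $q\in H$,*

$$\|\nabla f(q)-\nabla\ell\|^2\le2\,(f(q)-\ell(q)).\tag{4}$$

**Proof.** Let $b=\nabla f(q)-\nabla\ell$. The gradient of $f-\ell$ is nonexpansive, so $0\le(f-\ell)(q-b)\le(f-\ell)(q)-\frac12\|b\|^2$. □

**Lemma 2.** *Let $X\subseteq H$ be nonempty, closed and convex. For $i$ in a finite set, let $\mu_i>0$, and let $s_i$ be a minimum of finitely many affine functions with $s_i\ge1$ on $X$. Then*

$$\Psi(v)=\tfrac12\|v-u\|^2-\sum_i\mu_i\log s_i(v)$$

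*has a unique minimizer $c$ on $X$, and the following hold.*

*(i) If $E$ is obtained from $\Psi$ by deleting logarithmic terms whose weights $\mu_i$ sum to $W$, then $E(c)\le E(v)+W$ for all $v\in X$.*

*(ii) There are convex combinations $\bar s_i$ of the affine pieces of $s_i$ such that, with $\theta_i=\bar s_i/s_i(c)$, for all $v\in X$ and all $\xi_i>0$,*

$$\Psi(v)\ge\Psi(c)+\tfrac12\|v-c\|^2+\sum_i\mu_i\,\omega(\theta_i(v)),\tag{5}$$

$$\tfrac12\|v-u\|^2-\sum_i\mu_i\log\xi_i\ge\Psi(c)+\sum_i\mu_i\frac{\bar s_i(v)-\xi_i}{s_i(c)}.\tag{6}$$

**Proof.** The function $\Psi$ is continuous and strongly convex on an open convex set containing $X$. Hence $c$ exists and is unique.

(i) For $0<\lambda<1$, concavity gives $s_i(c+\lambda(v-c))\ge(1-\lambda)s_i(c)$. Since $E$ is convex,

$$0\le\Psi(c+\lambda(v-c))-\Psi(c)\le\lambda(E(v)-E(c))-W\log(1-\lambda).$$

Divide by $\lambda$ and let $\lambda\to0$.

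(ii) The function $-\log s_i$ is a finite maximum of differentiable convex functions. Its subgradients at $c$ are therefore the vectors $-\nabla\bar s_i/s_i(c)$, where $\bar s_i$ is a convex combination of the pieces active at $c$. The optimality condition provides such $\bar s_i$ with

$$\langle c-u,v-c\rangle\ge\sum_i\mu_i(\theta_i(v)-1)\qquad(v\in X).$$

Thus the left side of (6) is at least

$$\Psi(c)+\tfrac12\|v-c\|^2+\sum_i\mu_i\Big(\theta_i(v)-1-\log\frac{\xi_i}{s_i(c)}\Big).$$

Taking $\xi_i=s_i(v)\le\bar s_i(v)$ gives (5). The inequality $\log\theta\le\theta-1$ gives (6). □

## 3. Main Results

Put $f_0=\frac12\|G\cdot\|^2$, $f_i=\frac12d(\cdot,S_i)^2$ for $i\in\Lambda$, and $F_a=\frac12D_a^2$. An operator call gives a linearization of $f_0$. A selection gives the value of $F_a$ and the linearization of a function $f_i$ attaining it.

Let $\mathbf N=(N_0,\dots,N_p)$ have entries in $\{1,2,4,\dots\}$. For $1\le a\le p$, put

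$$M_a=\min\{N_a,2^{\lceil\log_2t_a\rceil}\},\qquad K_a=N_a/M_a.$$

For $\varrho>0$, we call $w$ *$(\varrho,\mathbf N)$-accurate* if

$$\|Gw\|\le\frac{6\|G\|\varrho}{N_0},\qquad D_a(w)\le\frac{6\sqrt{M_a}\,\varrho}{N_a}\quad(1\le a\le p).\tag{7}$$

Our first algorithm either halves all these bounds or proves that $\varrho<R$.

*Levels and parameters.* Arrange the $L=2p+1$ numbers $N_0,K_1,N_1,\dots,K_p,N_p$ in a list $m_1\le\dots\le m_L$, with $K_a$ before $N_a$. Positions in the list are called levels. Let $k_a$ be the level of $N_a$ for $0\le a\le p$, and let $j_a<k_a$ be the level of $K_a$ for $1\le a\le p$. Set $m_0=1$ and, for $0\le k\le L$ and $1\le a\le p$,

$$n_k=4^km_k,\quad\beta_k=1-e^{-1/n_k},\quad\eta_k=\frac{\varrho^2}{n_k},\quad\mu_a=\eta_{k_a},\quad\alpha_a=\frac1{K_a},\quad\delta_a=\frac{M_a\varrho^2}{N_a^2}.\tag{8}$$

Since $j_a\ge1$, $k_a\ge2$ and $\beta_k\le1/n_k$,

$$\beta_{j_a}\le\alpha_a/4,\qquad\delta_a\ge16\alpha_a\mu_a.\tag{9}$$

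*Stored data.* The *position* consists of a point $z$ and pairs $(z_a,\phi_a)\in H\times\mathbb R$ for $1\le a\le p$. The *cuts* form finite sets $\mathcal L_i$ of affine minorants of $f_i$, for $i\in\Lambda\cup\{0\}$. They define

$$X=\{v\in H:\ell(v)\le0\text{ for every cut }\ell\}\supseteq\Omega.$$

For $i\in\Lambda_a$ and affine $\ell\le f_i$, put

$$s_\ell(v)=1+\frac{(K_a-1)(\phi_a-\ell(z_a))-\ell(v)}{\delta_a},\qquad s_i=\min_{\ell\in\mathcal L_i}s_\ell.\tag{10}$$

Finally, let

$$U_a=-\mu_a\sum_{i\in\Lambda_a}\log s_i,\qquad\Psi_k=\tfrac12\|\cdot-u\|^2+\sum_{a:\,j_a\le k}U_a,\qquad V_k=\min_X\Psi_k.$$

The *center* $c$ is the minimizer of $\Psi_L$ on $X$. These objects always refer to the current data.

---

**Algorithm 1: One stage, with input $(w,\varrho,\mathbf N)$**

Set $z=z_a=w$, $\phi_a=18\delta_a$ and $\mathcal L_i=\{0\}$. Call Advance$(1)$ exactly $2n_1$ times and output $z$. Recompute the center after every change of the data, and *abort* as soon as $\|c-u\|>2\varrho$.

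**Advance$(k)$** repeats the following *trial* until one is accepted.

(a) Record the position, and put $z^-=z$ and $V^-=V_k$. If $k=k_0$, add to $\mathcal L_0$ the linearization of $f_0$ at $(1-\beta_k)z+\beta_kc$.

(b) If $k=L$, replace $z$ by $(1-\beta_L)z+\beta_Lc$. Otherwise call Advance$(k+1)$ exactly $n_{k+1}/n_k$ times. Define the *trial point* $v$ by $z=(1-\beta_k)z^-+\beta_kv$.

(c) If $V_k>V^-+\eta_k/12$, reject the trial.

(d) If $k=k_a$ with $a\ge1$, make a selection in family $a$ at $q=(1-\alpha_a)z_a+\alpha_av$, and test whether

$$F_a(q)\le\tau_a:=(1-\alpha_a)\phi_a+\alpha_a\delta_a.\tag{11}$$

If this fails, add the linearization of the selected $f_i$ at $q$ to $\mathcal L_i$, and reject the trial.

A rejection ends the trial and restores the recorded position. All cuts are kept. A trial that is not rejected is accepted. After an accepted trial of level $k=j_a$, *update* family $a$ by

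$$z_a\leftarrow z,\qquad\phi_a\leftarrow(1-\beta_k)\phi_a+\beta_k\delta_a.$$

---

**Remark 1.** *The minimizer of each $\Psi_k$ lies in $u+\operatorname{span}\{\nabla\ell:\ell\text{ is a cut}\}$. Hence $c$ and $V_k$ are obtained from finite-dimensional convex programs, with no selection and no operator call. We assume that these programs are solved exactly.*

**Theorem 1.** *Let $w$ be $(\varrho,\mathbf N)$-accurate and put $\kappa_p=2\cdot160^{2p+1}$. Algorithm 1 stops after at most $\kappa_pN_0$ operator calls and $\kappa_pN_a$ selections in family $a$. If it aborts, then $\varrho<R$. Otherwise its output is $(\varrho/2,\mathbf N)$-accurate and equals $e^{-2}w+(1-e^{-2})\bar c$, where*

$$\|\bar c-u\|\le2\varrho,\qquad\|\bar c-u\|^2\le R^2+\varrho^2\sum_{a=1}^p\frac{t_a}{N_a}.$$

**Proof.** *Step 1. The algorithm is well defined.* We have $(1-\beta_{k+1})^{n_{k+1}/n_k}=1-\beta_k$. So the point of a trial of level $k<L$ is a convex combination of points of accepted trials of level $k+1$ made inside it. By induction, the same holds for every higher level. In particular, every trial point is a convex combination of centers used in part (b) of its trial.

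Also, $z=z_a$ whenever a trial of level $j_a$ begins. Indeed, this equality holds initially and after each update of family $a$, and a rejection at a level $k\le j_a$ restores a position in which it held.

We claim that at all times

$$F_a(z_a)\le\phi_a.\tag{12}$$

Initially this follows from (7), and a rejection only restores an earlier pair. Consider an update from $(z_a,\phi_a)$ to $(z_a^+,\phi_a^+)$. The pair was constant during the preceding trial of level $j_a$, and (11) is a convex condition on $v$. As $k_a>j_a$, the point $v$ of this trial therefore satisfies (11). With the corresponding $q$ and $\lambda=\beta_{j_a}/\alpha_a\le1/4$,

$$z_a^+=(1-\lambda)z_a+\lambda q,\qquad\phi_a^+=(1-\lambda)\phi_a+\lambda\tau_a.$$

Convexity gives (12) for the new pair. The same identities give

$$\phi_a^+-\ell(z_a^+)\ge\tfrac34(\phi_a-\ell(z_a))\quad\text{for every affine }\ell\le F_a.\tag{13}$$

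By (12), $s_i\ge1$ on $X$. Hence $U_a\le0$ on $X$, and Lemma 2 applies to every $\Psi_k$.

*Step 2. The center nearly minimizes every $\Psi_k$.* If $K_a=1$, then $U_a=0$ on $X$, because $0\in\mathcal L_i$. In this case put $W_a=0$. If $K_a>1$, then $t_a\le M_a$, and we put $W_a=\mu_at_a$. In both cases $W_a\le4^{-k_a}\varrho^2/K_a$.

If $j_a>k$, then $K_a\ge m_k$ and $k_a\ge k+2$. The levels $k_a$ are distinct, so

$$W_a\le\frac{\eta_{j_a}}4,\qquad\sum_{a:\,j_a>k}W_a\le\eta_k\sum_{l\ge2}4^{-l}=\frac{\eta_k}{12}.\tag{14}$$

Lemma 2(i) now gives

$$\Psi_k(c)\le V_k+\sum_{a:\,j_a>k}W_a\le V_k+\frac{\eta_k}{12}\qquad(0\le k\le L).\tag{15}$$

Since $V_0\le R^2/2$, the case $k=0$ yields

$$\|c-u\|^2\le R^2+2\sum_aW_a\le R^2+\varrho^2\min\Big\{\frac16,\ \sum_a\frac{t_a}{N_a}\Big\}.$$

Thus an abort implies $\varrho<R$. If there is no abort, the output is $e^{-2}w+(1-e^{-2})\bar c$, where $\bar c$ is a convex combination of centers. The stated bounds on $\bar c$ follow.

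*Step 3. Trial points are nearly optimal.* During a trial of level $k$, the pairs with $j_a\le k$ do not change. Hence $X$ can only shrink, and $\Psi_k$ and $V_k$ can only increase. Restoring the position at the end of this trial does not affect them.

Write $X^-,\Psi^-,s_i^-$ for $X,\Psi_k,s_i$ at the start of the trial. Let $c^-$, $\bar s_i$ and $\theta_i$ be given by Lemma 2 for these data, and put $\sigma_i=s_i^-(c^-)$. By (10), $\bar s_i=s_{\ell_i}$ for a convex combination $\ell_i\le f_i$ of cuts in $\mathcal L_i$.

Suppose that the trial passes (c). By (15), every center $c$ occurring in it, including the initial one, lies in $X^-$ and satisfies $\Psi^-(c)\le V^-+\eta_k/6$. By convexity, so does the trial point $v$. Then (5) gives

$$\|c-c^-\|^2\le\frac{\eta_k}3,\qquad\|v-c^-\|^2\le\frac{\eta_k}3,\qquad\mu_a\sum_{i\in\Lambda_a}\omega(\theta_i(v))\le\frac{\eta_k}6\quad(j_a\le k).\tag{16}$$

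*Step 4. A rejected trial of level $k$ raises $V_k$ by more than $\eta_k/12$.* This is clear for a rejection in (c). Consider a rejection in (d), so that $k=k_a$ and $\mu_a=\eta_k$. Let $i$ be the selected index and $\ell$ the new cut.

For each affine $\ell'\le f_i$, definition (10) gives $\alpha_a\delta_as_{\ell'}(v)=\tau_a-\ell'(q)$. In particular, $s_\ell(v)<0$. The affine function $h=\bar s_i-s_\ell$ therefore satisfies

$$h(v)=\frac{f_i(q)-\ell_i(q)}{\alpha_a\delta_a}>\bar s_i(v)\ge1.$$

By (4) and (9),

$$\|\nabla h\|^2=\frac{\|\nabla f_i(q)-\nabla\ell_i\|^2}{\delta_a^2}\le\frac{2\alpha_ah(v)}{\delta_a}\le\frac{h(v)^2}{8\eta_k}.$$

Let $c^+$ and $V^+$ be the minimizer and minimum of $\Psi_k$ after the cut is added, and let $s^+_{i'}$ denote the new functions in (10). Suppose that $V^+\le V^-+\eta_k/6$. Since $\Psi^-(c^+)\le V^+$, inequality (5) gives $\|c^+-c^-\|^2\le\eta_k/3$. Hence $\|c^+-v\|^2\le4\eta_k/3$. Moreover, $\theta_i(v)>1/2$ by (16). Therefore

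$$h(c^+)\ge\Big(1-\frac1{\sqrt6}\Big)h(v)>\frac{\bar s_i(v)}2>\frac{\sigma_i}4.$$

Apply (6) at $c^+$ with $\xi_{i'}=s_{i'}^+(c^+)$. Every term of the sum on the right is nonnegative, and the term with index $i$ is at least $\eta_kh(c^+)/\sigma_i$. Thus $V^+>V^-+\eta_k/4$, a contradiction.

*Step 5. An update at level $j=j_a$ lowers each $V_k$ by at most $\eta_j$.* We may assume that $K_a>1$ and $k\ge j$, since otherwise $\Psi_k$ does not change. Use the notation of Step 3 for the accepted trial of level $j$. A superscript $+$ denotes the data just after the update, and no superscript denotes the data just before it.

For $i\in\Lambda_a$, (10) and (12) give

$$\phi_a^+-\ell_i(z_a^+)=(1-\beta_j)(\phi_a-\ell_i(z_a))+\beta_j(\delta_a-\ell_i(v))\le\phi_a-\ell_i(z_a)+\beta_j\delta_a\bar s_i(v).$$

Since $(K_a-1)\beta_j\le1/4$, we obtain $s_i^+(\cdot)\le\bar s_i(\cdot)+\bar s_i(v)/4$. For the other indices occurring in $\Psi_j$, we have $s_i^+\le\bar s_i$. Apply (6) at the minimizer of $\Psi_j^+$, and then use $\theta\le2\omega(\theta)+2$, (14) and (16):

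$$V_j^+\ge V^--\frac{\mu_a}4\sum_{i\in\Lambda_a}\theta_i(v)\ge V^--\frac14\Big(\frac{\eta_j}3+\frac{\eta_j}2\Big).$$

As $V_j\le V^-+\eta_j/12$, it follows that

$$V_j\le V_j^++\eta_j/3.\tag{17}$$

To pass to level $k$, write $\Psi_k=E+U_a+U'$, where $E=\Psi_{j-1}$ and $U'=\sum_{b:\,j<j_b\le k}U_b$. The update changes only $U_a$. Let $c'$ and $c''$ minimize $\Psi_k$ and $\Psi_k^+$ on $X$, respectively. Three applications of Lemma 2(i), together with (14) and (17), give

$$\begin{aligned}(E+U')(c')&\le(E+U')(c'')+\eta_j/4,\\(E+U_a)(c')&\le V_j+\eta_j/12\le(E+U_a^+)(c'')+5\eta_j/12,\\E(c'')&\le E(c')+\eta_j/3.\end{aligned}$$

Adding these inequalities yields $V_k\le V_k^++\eta_j$.

*Step 6. Counting the trials.* A rejection undoes those updates, made during the rejected trial, that are still in force. We may undo them one at a time in reverse order. Each update is undone at most once.

Inequality (13) holds for all minorants, including cuts found after the update. Also, $1-\ell/\delta_a>0$ on $X$ for every cut $\ell$. Hence undoing an update of family $a$ multiplies each $s_i$, $i\in\Lambda_a$, by at most $4/3$ on $X$. It therefore lowers $V_k$ by at most $W_a\log(4/3)\le\eta_{j_a}$.

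Together with Step 5, this shows that each update at level $j$ accounts for a total decrease of at most $2\eta_j$ in $V_k$ if $k\ge j$, and for none if $k<j$. Nothing else decreases $V_k$.

Initially $s_i=1+18(K_a-1)\le19^{K_a-1}$ for $i\in\Lambda_a$, so

$$V_k\ge-3\sum_aW_aK_a\ge-\varrho^2/4.$$

Whenever a trial begins, $V_k\le\frac12\|c-u\|^2\le2\varrho^2$.

Let $\nu_k$ be the number of calls of Advance$(k)$, and let $T_k$ be the number of trials begun at level $k$. There are at most $\nu_j$ updates at level $j$. By Step 4, the number of rejected trials of level $k$ preceding any given trial of that level is at most

$$\frac{12}{\eta_k}\Big(\frac94\varrho^2+2\sum_{j\le k}\eta_j\nu_j\Big).$$

Consequently,

$$\frac{T_k}{n_k}\le\frac{\nu_k}{n_k}+27+24\sum_{j=1}^k\frac{\nu_j}{n_j},\qquad\frac{\nu_1}{n_1}\le2,\qquad\frac{\nu_{k+1}}{n_{k+1}}\le\frac{T_k}{n_k}.$$

Since $1+27/2+24\cdot40/39<40$, induction gives

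$$T_k\le2\cdot40^kn_k\le\kappa_pm_k.$$

In particular, the algorithm stops. Operator calls occur only at level $k_0$, and selections in family $a$ only at level $k_a$, at most once per trial. This proves the stated counts.

*Step 7. Accuracy of the output.* Suppose that there is no abort, and discard all work that was undone. At each level $k$, the output is then reached from $w$ through $2n_k$ consecutive accepted trials.

At level $j_a$, this gives $z=z_a$ and $\phi_a=(1+17e^{-2})\delta_a<\frac92\delta_a$ at the end. By (12),

$$D_a(z)\le3\sqrt{M_a}\,\varrho/N_a.$$

Now consider an accepted trial of level $k=k_0$. Let $c$ be its initial center, and let $\ell$ be the cut made at $q=(1-\beta_k)z^-+\beta_kc$. All centers used in (b) satisfy this cut, so $\ell(v)\le0$. By (16), $\|v-c\|^2\le4\eta_k/3$. Since $z-q=\beta_k(v-c)$,

$$\|Gz\|^2=2\ell(z)+\|G(z-q)\|^2\le(1-\beta_k)\|Gz^-\|^2+\frac{4\|G\|^2\varrho^2}{3n_k^3}.$$

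Iterate this $2n_k$ times and use $n_k\ge4N_0$. The output satisfies

$$\|Gz\|^2\le\Big(36e^{-2}+\frac16\Big)\frac{\|G\|^2\varrho^2}{N_0^2}\le\frac{9\|G\|^2\varrho^2}{N_0^2}.$$

Thus the output is $(\varrho/2,\mathbf N)$-accurate. □

Theorem 1 needs an accurate input and a scale $\varrho$. The next algorithm supplies both, without knowing $R$ or $\|G\|$.

---

**Algorithm 2: Selection method with separate budgets**

Take $u\in H$ and integers $l_0,\dots,l_p\ge0$. Define $\mathbf N^n$ by $N_a^n=2^{\max\{0,n-l_a\}}$. Set $w_0=u$ and

$$\varrho_0=\max\Big\{D_1(u),\dots,D_p(u),\frac{\|Gu\|^2}{\|G^*Gu\|}\Big\},$$

where the quotient is $0$ if $Gu=0$. If $\varrho_0=0$, then $u\in\Omega$, and we put $w_n=u$ for all $n$.

Otherwise, for $n=0,1,\dots$, run Algorithm 1 with input $(w_n,\varrho_n,\mathbf N^n)$. In this run only, replace $G$ by $0$ if $N_0^n=1$, and replace the sets of family $a$ by $H$ if $N_a^n=1$.

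- If the run aborts, put $w_{n+1}=w_n$ and $\varrho_{n+1}=2\varrho_n$.
- Otherwise, let $w_{n+1}$ be its output and put $\varrho_{n+1}=\varrho_n$.

---

**Theorem 2.** *Suppose that problem (2) is consistent. For every $u\in H$ and all $l_0,\dots,l_p$, the sequence generated by Algorithm 2 has the following properties.*

*(i) Computing $w_0,\dots,w_n$ takes at most $\kappa_pN_0^n$ operator calls and $\kappa_pN_a^n$ selections in family $a$.*

*(ii) For every $n\ge0$,*

$$\|Gw_n\|\le\frac{12\|G\|R}{N_0^n},\qquad D_a(w_n)\le\frac{12R\sqrt{\min\{N_a^n,2t_a\}}}{N_a^n}\quad(1\le a\le p).$$

*(iii) $w_n$ converges strongly to $P_\Omega u$.*

**Proof.** First we check the initial scale. We have

$$\|Gu\|^2=\langle G^*Gu,u-P_\Omega u\rangle\le\|G^*Gu\|R,\qquad\|G^*Gu\|\le\|G\|\|Gu\|.$$

So $\varrho_0$ is well defined, $\varrho_0\le R$, and $\|Gu\|\le\|G\|\varrho_0$. We may assume that $\varrho_0>0$.

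Next we prove by induction that

$$w_n\text{ is }(\varrho_n,\mathbf N^n)\text{-accurate},\qquad\|w_n-u\|\le2\varrho_n,\qquad\varrho_0\le\varrho_n\le2R.\tag{18}$$

This holds for $n=0$. Note that a $(\varrho,\mathbf N^n)$-accurate point is $(2\varrho,\mathbf N^{n+1})$-accurate.

Assume (18) for some $n$. The replacements in Algorithm 2 preserve accuracy and can only enlarge the solution set. So Theorem 1 applies to run $n$, with an initial distance at most $R$. If the run aborts, then $\varrho_n<R$, and (18) follows for $n+1$.

Otherwise, Theorem 1 gives $\|w_{n+1}-u\|\le2\varrho_n$ and the halved bounds for all constraints that were not replaced. For a replaced constraint the budget is $1$, and the halved bound follows from

$$D_a(w_{n+1})\le D_a(u)+2\varrho_n\le3\varrho_n,\qquad\|Gw_{n+1}\|\le\|Gu\|+2\|G\|\varrho_n\le3\|G\|\varrho_n.$$

Hence $w_{n+1}$ is $(\varrho_n/2,\mathbf N^n)$-accurate, and (18) again holds for $n+1$. Since $M_a\le\min\{N_a,2t_a\}$, this proves (ii).

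For (i), the initialization uses one call of each kind, and a replaced constraint needs no calls. For $0\le a\le p$, the total is at most

$$1+\kappa_p\sum_{j<n,\ N_a^j>1}N_a^j\le\kappa_pN_a^n.$$

Finally we prove (iii). By (18), only finitely many runs abort. For large $n$, Theorem 1 therefore gives

$$\|w_{n+1}-u\|\le e^{-2}\|w_n-u\|+(1-e^{-2})R\Big(1+4\sum_a\frac{t_a}{N_a^n}\Big)^{1/2}.$$

The sequence is bounded and $N_a^n\to\infty$, so $\limsup_n\|w_n-u\|\le R$.

The functions $D_a$ and $\|G\cdot\|$ are weakly lower semicontinuous. By (ii), every weak cluster point of $\{w_n\}$ lies in $\Omega$. It also lies within distance $R$ of $u$, so it equals $P_\Omega u$. Thus $w_n\rightharpoonup P_\Omega u$, and

$$\limsup_n\|w_n-P_\Omega u\|^2=\limsup_n\big(\|w_n-u\|^2-2\langle w_n-u,P_\Omega u-u\rangle+R^2\big)\le0.\qquad\square$$

**Corollary 1.** *Let $0<\varepsilon_0\le\|G\|R$ and $0<\varepsilon_a\le R$ for $1\le a\le p$. For suitable $l_0,\dots,l_p$, Algorithm 2 finds $w$ with $\|Gw\|\le\varepsilon_0$ and $D_a(w)\le\varepsilon_a$ for all $a$, using*

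$$O\Big(\frac{\|G\|R}{\varepsilon_0}\Big)\text{ operator calls and }O\Big(\min\Big\{\frac{\sqrt{t_a}\,R}{\varepsilon_a},\frac{R^2}{\varepsilon_a^2}\Big\}\Big)\text{ selections in family }a.$$

*The implied constants depend only on $p$.*

**Proof.** Take the least powers of two with

$$N_0\ge\frac{12\|G\|R}{\varepsilon_0},\qquad N_a\ge\min\Big\{\frac{12\sqrt{2t_a}\,R}{\varepsilon_a},\frac{144R^2}{\varepsilon_a^2}\Big\}.$$

Apply Theorem 2 with $n=\max_{0\le a\le p}\log_2N_a$ and $l_a=n-\log_2N_a$. □

**Remark 2.** *Estimates of $R$ and $\|G\|$ are needed only to convert prescribed tolerances into budgets. In the setting of [5], with $p=1$ and $t$ sets, one may simply take $l_0=l_1=0$. Then, with $N=2^n$, at most $\kappa_1N$ calls of each kind give*

$$g(w_n)\le\frac{72\,(2t+\|G\|^2)R^2}{N^2}.$$

*The number of sets and the squared operator norm enter through their sum rather than their product.*

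## 4. Worst-Case Examples

We now show that each count in Corollary 1 is necessary up to a constant, even when all other operations are free. A deterministic method may choose its queries and its output as arbitrary functions of the earlier answers. The examples adapt the resisting oracles of Nemirovsky [19] and the independent chains with alternating links of Woodworth and Srebro [20]. They apply to both groupings of (1) described in Section 1.

**Theorem 3.** *Let $N\ge1$ be an integer and let $R,\Gamma>0$.*

*(i) Let $r\ge2$. Consider a deterministic method that learns about $C_1,\dots,C_r$ through at most $N$ selections and knows all other data. There is a consistent problem (1), with $H_1=\ell^2$ and $d(u,\Omega)=R$, on which its output $(x,y)$ satisfies*

$$\max_id(x,C_i)\ge\frac{R\sqrt{\min\{r,N\}}}{7N}.$$

*The symmetric statement holds for the sets $Q_j$.*

*(ii) Consider a deterministic method that learns about $G$ through at most $N$ products with $G$ or $G^*$ and knows all other data. There is a consistent problem (1), with $H_1=H_3=\ell^2$, $d(u,\Omega)=R$ and $\|G\|\le\Gamma$, on which its output satisfies*

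$$\max_jd(y,Q_j)>R\qquad\text{or}\qquad\|Ax-By\|\ge\frac{\Gamma R}{8N}.$$

**Proof.** (i) Take $H_2=H_3=\mathbb R$, $Q_j=\mathbb R$, $A=0$, $B=I$ and $u=0$. Put

$$b=\min\{\lfloor r/2\rfloor,N\},\qquad m=\lfloor N/b\rfloor+1,\qquad\zeta=R/\sqrt{bm}.$$

Then $N<bm\le2N$. For orthonormal vectors $e_{h,j}\in\ell^2$, with $1\le h\le b$ and $1\le j\le m$, write $x_{h,j}=\langle x,e_{h,j}\rangle$ and $x_{h,0}=\zeta$.

Define $C_{2h-1}$ by the equations $x_{h,j}=x_{h,j-1}$ with $j$ odd, and $C_{2h}$ by those with $j$ even. Let the remaining sets be $\ell^2$. Then $d(u,\Omega)=\zeta\sqrt{bm}=R$. The equations defining one set involve disjoint coordinates, so its projection corrects each equation separately.

We choose the vectors during the run, in order of increasing $j$ within each chain $h$. Each new vector is taken orthogonal to all earlier vectors and to the $\ell^2$-components of all queries made so far. Thus a query has zero coordinates along all vectors not yet chosen. Its distances to the sets, and hence the most remote set of least index, are already determined. The projection onto that set involves at most one new vector, namely the next one in its chain, and we choose it at that moment.

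After $N$ selections, some $e_{h,m}$ is still unchosen. Choose all remaining vectors orthogonal to the output $x$ as well. Then $x_{h,m}=0$, and

$$\zeta^2\le m\sum_{j=1}^m(x_{h,j}-x_{h,j-1})^2\le2m\big(d(x,C_{2h-1})^2+d(x,C_{2h})^2\big).$$

Therefore

$$\max_id(x,C_i)\ge\frac{R}{2m\sqrt b}\ge\frac{R\sqrt b}{4N}.$$

Since $b\ge\min\{r,N\}/3$ and $4\sqrt3<7$, the claim follows.

(ii) Take $H_2=\mathbb R$, $C_i=\ell^2$, $Q_j=\{2R\}$ and $u=(0,2R)$. Put $m=N+1$ and $\zeta=R/\sqrt m$. For orthonormal $e_1,\dots,e_m$, write $x_j=\langle x,e_j\rangle$ and $x_0=\zeta y/(2R)$, and define

$$G(x,y)=\frac\Gamma2\sum_{j=1}^m(x_j-x_{j-1})e_j.$$

This operator has the form $Ax-By$, and $\|G\|\le\Gamma$ because $|x_0|\le|y|$. The solutions are the points with $y=2R$ and $x_1=\dots=x_m=\zeta$. Hence $d(u,\Omega)=R$.

At the $j$th product, choose $e_j$ orthogonal to the earlier vectors and to the $\ell^2$-components of all queries so far, including the current one. All later vectors will also be orthogonal to these queries. So the answer, for either $G$ or $G^*$, involves only $e_1,\dots,e_j$. At the end, choose the remaining vectors orthogonal to the output $x$ as well, so that $x_m=0$.

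If $|y-2R|\le R$, then $x_0\ge\zeta/2$. The Cauchy–Schwarz inequality gives

$$\|G(x,y)\|\ge\frac\Gamma2\cdot\frac{\zeta}{2\sqrt m}=\frac{\Gamma R}{4m}\ge\frac{\Gamma R}{8N}.\qquad\square$$

## 5. Conclusions

For the consistent MSSEP with $r,t\ge2$, one strongly convergent method attains three optimal orders at once: for selections among the $C_i$, for selections among the $Q_j$, and for operator calls. Optimality refers to deterministic methods and to bounds that do not depend on the dimension.

The results concern oracle counts, and no numerical performance is claimed. As in [5], a selection is counted as one operation, although it costs $t_a$ projections if distances can be found only by projecting. The algorithm stores the cuts of the current stage and solves convex subproblems, so its steps are more expensive than those of [5]. The constant $\kappa_p$ is large and has not been optimized. We do not know whether the same bounds can be reached with explicit steps and a fixed number of stored vectors.
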